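\documentclass[10pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{mainagain}{Theorem \ref{thm:main}}
\newtheorem*{plainagain}{Theorem \ref{thm:plain}}
\newtheorem*{binomagain}{Lemma \ref{lem:binomial}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}

\title{A Short Analysis of Greedy Experimental Design\\for Cost-Aware Causal Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit minimum cost intervention design, which asks for the cheapest family of at most $m$ interventions that is sure to orient every edge of a chordal graph. Lindgren, Kocaoglu, Dimakis, and Vishwanath used submodular optimization to show that a quantized greedy algorithm has approximation ratio $2+\exp(-\Omega(m))+n^{-1}$ on graphs with $n$ vertices and chromatic number $\chi$, provided that $m\ge\log\chi+\log\log n+5$. We give a short, self-contained proof, in which the cost bound comes from summing one elementary inequality. The proof also removes the term $\exp(-\Omega(m))$. We then show that the greedy algorithm without quantization is a $2$-approximation in the same range.
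\end{abstract}

\section{Introduction}

Observational data generally determines only some of the edge directions in a causal graph. The others have to be found by experiment, and some variables cost far more to manipulate than others. Kocaoglu et al.\ \cite{KDV} turned the search for the cheapest experiments into a coloring problem on chordal graphs. They proposed a greedy algorithm, which repeatedly gives the cheapest unused color to the heaviest remaining independent set.

The main theorem of Lindgren et al.\ \cite[Theorem 9]{LKDV} says that this algorithm, run on quantized weights, is a $(2+\varepsilon)$-approximation once the number of experiments is slightly above the minimum possible. Their proof passes through submodular cover, greedy submodular maximization, two auxiliary chain problems, a modified optimum with an extra color, and an asymptotic estimate for binomial sums. It is natural to ask whether the factor $2$ has a more direct explanation.

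Our contributions:
\begin{itemize}
\item We prove the theorem of \cite{LKDV}, for the same algorithm, with none of these tools. The proof is a direct comparison of the greedy coloring with an optimal one and invokes no outside result.
\item The same proof improves $\varepsilon=\exp(-\Omega(m))+n^{-1}$ to $\varepsilon=n^{-1}$.
\item As a by-product, we show that quantization can be dropped, in which case $\varepsilon=0$.
\end{itemize}

\section{Minimum Cost Intervention Design}

\subsection{Graph Theory Concepts and Notation}

Throughout, $G=(V,E)$ is a graph with $n$ vertices, chromatic number $\chi$, and positive vertex weights $w_v$. An edgeless graph needs no interventions, so we assume $n\ge\chi\ge2$. For any weights $u$ we write $u(S)=\sum_{v\in S}u_v$, and $u(H)$ for the total vertex weight of a subgraph $H$. The symbol $\log$ denotes the logarithm to base $2$.

A graph is \emph{chordal} if it has no induced cycle of length four or more. The part of a causal graph that observation leaves undirected is chordal (see \cite{KDV}), and maximum weight independent sets of chordal graphs can be computed in polynomial time \cite{Frank}.

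\subsection{Graph Separating Systems and Colorings}

Sets $I_1,\dots,I_m\subseteq V$, possibly empty, form a \emph{graph separating system} if each edge has exactly one endpoint in some $I_i$. These are the non-adaptive designs that are guaranteed to orient all edges \cite{KDV}. The cost of the system is $\sum_i w(I_i)$.

Let $c(v)\in\{0,1\}^m$ record which of the sets contain $v$. The sets separate every edge exactly when $c$ is a proper coloring, and $v$ is paid for $\|c(v)\|_1$ times. We may therefore identify designs with colorings.

\begin{definition}[Minimum Cost Intervention Design \cite{KDV}]
For a chordal graph $G$, weights $w$, and an integer $m\ge\log\chi$, the task is to minimize
\[
\cost(c)=\sum_{v\in V}\|c(v)\|_1\,w_v
\]
over proper colorings $c:V\to\{0,1\}^m$. The minimum is denoted by $\OPT$.
\end{definition}

We call $\|z\|_1$ the \emph{level} of the color $z$, so there are $\binom mj$ colors of level $j$. We list the colors as $z_0,z_1,\dots$ in order of nondecreasing level.

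\section{Related Work}

The closest work is that of Lindgren et al.\ \cite{LKDV}, and we keep three of its ideas. These are to write the cost as a sum of uncovered weights, to compare greedy level $2i$ with optimal level $i$, and to bound the rounding error as in the knapsack scheme of Ibarra and Kim \cite{IK}. Their comparison of levels is a multiplicative coverage guarantee, which must then be converted into a statement about cost. What is new here is the additive comparison \eqref{eq:key}, whose error terms add up to a known quantity. Addanki et al.\ \cite{AMM} later adapted the approach of \cite{LKDV} to general graphs, allowing some edges to remain unseparated. We are not aware of an earlier simplification of the proof.

Bounding what $k$ sets can still cover by $k$ times the current greedy gain is the basic step in the analysis of greedy covering \cite{Johnson,Lovasz,NWF}. We use it twice, and Lemma \ref{lem:size} is just the textbook set cover argument. When the $t$-th color costs $t$, Bar-Noy et al.\ \cite{BBHST} showed that repeatedly removing maximum independent sets is a $4$-approximation. Feige et al.\ \cite{FLT} gave a short proof of that bound for min sum set cover. Their proof also compares the greedy and optimal solutions after rescaling by a factor of two.

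Irani \cite{Irani} proved that First-Fit uses $O(\chi\log n)$ colors on chordal graphs, and Smorodinsky \cite{Smorodinsky} gave a short proof. This is the fact that lets us drop quantization. It plays no part in the proof of the main theorem.

\section{Approximation Guarantees for the Greedy Algorithm}

Algorithm \ref{alg:greedy} is the algorithm of \cite{LKDV}. Quantization can produce zero weights, so a rule is needed for the rounds in which all remaining weights vanish. The analysis in \cite{LKDV} treats those rounds as unweighted greedy set cover, and we have written this rule into the pseudocode. All other ties may be broken arbitrarily.

\begin{algorithm}[h]
\caption{Quantized Greedy Coloring \cite{LKDV}}\label{alg:greedy}
\begin{algorithmic}
\State $S_0\gets$ an independent set of $G$ of maximum $w$-weight
\State $w_{\max}\gets\max_{v\notin S_0}w_v$, \quad $\mu\gets w_{\max}/n^3$, \quad $q_v\gets\lfloor w_v/\mu\rfloor$ for all $v$
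\State $G_1\gets G-S_0$, \quad $t\gets1$
\While{$G_t$ has a vertex}
  \State $S_t\gets$ an independent set of $G_t$ of maximum $q$-weight (of maximum size if $q(G_t)=0$)
  \State $G_{t+1}\gets G_t-S_t$, \quad $t\gets t+1$
\EndWhile
\State \Return the coloring $c$ that gives each class $S_t$ the color $z_t$
\end{algorithmic}
\end{algorithm}

The following statement contains the main theorem of \cite{LKDV}, which assumes $m\ge\log\chi+\log\log n+5$ and gives the ratio $2+\exp(-\Omega(m))+n^{-1}$.

\begin{theorem}\label{thm:main}
For $m\ge\log\chi+\log\log n+4$, Algorithm \ref{alg:greedy} returns a proper coloring $c:V\to\{0,1\}^m$ with
\[
\cost(c)\le(2+n^{-1})\,\OPT.
\]
\end{theorem}

The full proof is in Appendix \ref{app:main}. Here is the idea, with rounding ignored. Let $L_j$ be the weight that the greedy algorithm puts at level $j$. Let $R_j$ and $R^*_j$ be the weights that the greedy and optimal colorings put above level $j$, so that their costs are $\sum_{j\ge0}R_j$ and $\sum_{j\ge0}R^*_j$. In the relevant range, level $j$ alone has at least as many colors as levels $1,\dots,\lceil j/2\rceil$ together. The greedy rule then gives
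\begin{equation}\label{eq:key}
R_j\le L_j+R^*_{\lceil j/2\rceil}\qquad(j\ge1).
\end{equation}
When we sum over $j$, each $R^*_i$ with $i\ge1$ appears twice. The terms $L_j$ add up to a second copy of $R_0$, and $R_0\le R^*_0$. This is the factor $2$.

Quantization serves only to limit the number of colors. The example in \cite{LKDV} that motivates it is not chordal, and on chordal graphs it can be omitted.

\begin{theorem}\label{thm:plain}
For chordal $G$ and $m\ge\log\chi+\log\log n+2$, Algorithm \ref{alg:greedy} with $w$ in place of $q$ returns a proper coloring $c:V\to\{0,1\}^m$ with $\cost(c)\le2\,\OPT$.
\end{theorem}

This is proved in Appendix \ref{app:plain}.

\begin{thebibliography}{99}
\bibitem{AMM} R.~Addanki, A.~McGregor, and C.~Musco. Intervention efficient algorithms for approximate learning of causal graphs. arXiv:2012.13976, 2020.
\bibitem{BBHST} A.~Bar-Noy, M.~Bellare, M.~M. Halld\'orsson, H.~Shachnai, and T.~Tamir. On chromatic sums and distributed resource allocation. \emph{Information and Computation}, 140, 1998.
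\bibitem{Dirac} G.~A. Dirac. On rigid circuit graphs. \emph{Abh. Math. Sem. Univ. Hamburg}, 25, 1961.
\bibitem{FLT} U.~Feige, L.~Lov\'asz, and P.~Tetali. Approximating min sum set cover. \emph{Algorithmica}, 40, 2004.
\bibitem{Frank} A.~Frank. Some polynomial algorithms for certain graphs and hypergraphs. In \emph{Proc. Fifth British Combinatorial Conference}, 1975.
\bibitem{IK} O.~H. Ibarra and C.~E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. \emph{Journal of the ACM}, 22, 1975.
\bibitem{Irani} S.~Irani. Coloring inductive graphs on-line. \emph{Algorithmica}, 11, 1994.
\bibitem{Johnson} D.~S. Johnson. Approximation algorithms for combinatorial problems. \emph{Journal of Computer and System Sciences}, 9, 1974.
\bibitem{KDV} M.~Kocaoglu, A.~G. Dimakis, and S.~Vishwanath. Cost-optimal learning of causal graphs. In \emph{ICML}, 2017. arXiv:1703.02645.
\bibitem{LKDV} E.~M. Lindgren, M.~Kocaoglu, A.~G. Dimakis, and S.~Vishwanath. Experimental design for cost-aware learning of causal graphs. In \emph{NeurIPS}, 2018. arXiv:1810.11867.
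\bibitem{Lovasz} L.~Lov\'asz. On the ratio of optimal integral and fractional covers. \emph{Discrete Mathematics}, 13, 1975.
\bibitem{NWF} G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher. An analysis of approximations for maximizing submodular set functions I. \emph{Mathematical Programming}, 14, 1978.
\bibitem{Smorodinsky} S.~Smorodinsky. A note on the online First-Fit algorithm for coloring $k$-inductive graphs. \emph{Information Processing Letters}, 109, 2008.
\end{thebibliography}

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Proof of the Guarantee for the Quantized Greedy Algorithm}\label{app:main}

\begin{mainagain}
For $m\ge\log\chi+\log\log n+4$, Algorithm \ref{alg:greedy} returns a proper coloring $c:V\to\{0,1\}^m$ with $\cost(c)\le(2+n^{-1})\,\OPT$.
\end{mainagain}

\subsection{Bound on the Number of Colors}

\begin{lemma}\label{lem:size}
For $m\ge\log\chi+\log\log n+4$, Algorithm \ref{alg:greedy} creates at most $2^{m-1}$ classes.
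\end{lemma}

\begin{proof}
The vertices of $G_t$ split into $\chi$ independent sets, so $q(S_t)\ge q(G_t)/\chi$ and $q(G_{t+1})\le e^{-1/\chi}q(G_t)$. The integer $q(G_t)$ starts below $n^4$, so it is zero within $\lceil4\chi\ln n\rceil$ rounds. From then on the same argument applies to the number of remaining vertices, which is below $n$ and so is zero within $\lceil\chi\ln n\rceil$ more rounds. Counting $S_0$, the number of classes is at most $5\chi\ln n+3\le8\chi\log n\le2^{m-1}$.
\end{proof}

\subsection{Bound on the Cost}

We use one fact about binomial coefficients, which is checked in Section \ref{app:technical}.

\begin{lemma}\label{lem:binomial}
If $j\ge1$ and $m\ge2j+2$, then $\sum_{i=1}^{\lceil j/2\rceil}\binom mi\le\binom mj$.
\end{lemma}

In the next lemma, $u$ plays the role of the rounded weights.

\begin{lemma}\label{lem:cost}
Let $0\le u_v\le w_v$ for all $v$, and let $S_0,S_1,\dots$ partition $V$ into at most $2^{m-1}$ independent sets. Suppose that $S_0$ has maximum $w$-weight among the independent sets of $G$, and that each later $S_t$ has maximum $u$-weight among those of $G_t=G-(S_0\cup\dots\cup S_{t-1})$. If $c$ gives $S_t$ the color $z_t$, then
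\[
\sum_{v\in V}\|c(v)\|_1\,u_v\le2\,\OPT.
\]
\end{lemma}

\begin{proof}
Fix an optimal coloring $c^*$ for the weights $w$, and put
\[
L_j=u\{v:\|c(v)\|_1=j\},\quad
R_j=u\{v:\|c(v)\|_1>j\},\quad
R^*_j=w\{v:\|c^*(v)\|_1>j\}.
\]
The sum to be bounded is $\sum_{j\ge0}R_j$, while $\OPT=\sum_{j\ge0}R^*_j$. The vertices at level $0$ in $c^*$ are independent, so their $w$-weight is at most $w(S_0)$. Hence
\begin{equation}\label{eq:zero}
\sum_{j\ge1}L_j=R_0\le w(V\setminus S_0)\le R^*_0.
\end{equation}

We now prove \eqref{eq:key}, that is, $R_j\le L_j+R^*_h$ for $j\ge1$ and $h=\lceil j/2\rceil$. We may assume $R_j>0$. Then $c$ uses all colors of level at most $j$ and at least one more, so fewer than $2^{m-1}$ colors have level at most $j$. This forces $m\ge2j+2$, because otherwise every color or its complement would have level at most $j$. Thus Lemma \ref{lem:binomial} applies.

Let $S_t$ be the last class of level $j$, and let $g=u(S_t)$. The set $S_t$ was available when each of the $\binom mj$ classes of level $j$ was chosen, so $L_j\ge\binom mj g$. Now split the vertices of $G_t$ by their color under $c^*$. Those above level $h$ have total $u$-weight at most $R^*_h$. Each color of level at most $h$ contributes an independent set of $G_t$, which has $u$-weight at most $g$. Therefore
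\[
g+R_j=u(G_t)\le g\sum_{i=0}^{h}\binom mi+R^*_h\le g+g\binom mj+R^*_h\le g+L_j+R^*_h,
\]
which is \eqref{eq:key}. Summing over $j\ge1$ and using \eqref{eq:zero},
\[
\sum_{j\ge0}R_j\le R_0+\sum_{j\ge1}L_j+2\sum_{i\ge1}R^*_i\le2\sum_{i\ge0}R^*_i=2\,\OPT.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:size} the algorithm does not run out of colors, and Lemma \ref{lem:cost} applies with $u=\mu q$. There are at most $n$ classes and $\|z_t\|_1\le t$, so every vertex has level at most $n$. Since $w_v\le u_v+\mu$,
\[
\cost(c)\le2\,\OPT+\mu n^2=2\,\OPT+w_{\max}/n.
\]
Finally, $w_{\max}\le w(V\setminus S_0)\le R^*_0\le\OPT$ by \eqref{eq:zero}.
\end{proof}

\subsection{Proof of the Technical Lemma}\label{app:technical}

\begin{binomagain}
If $j\ge1$ and $m\ge2j+2$, then $\sum_{i=1}^{\lceil j/2\rceil}\binom mi\le\binom mj$.
\end{binomagain}

\begin{proof}
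For $j=1$ the two sides are equal. For $j\ge2$, the number $h=\lceil j/2\rceil$ satisfies $3h\le2j$, so $m\ge3h+2$. Hence $\binom m{i+1}=\frac{m-i}{i+1}\binom mi\ge2\binom mi$ for all $i\le h$. It follows that $\sum_{i=1}^h\binom mi\le\binom m{h+1}$, and this is at most $\binom mj$ because $h+1\le j\le m/2$.
\end{proof}

\section{Proof of the Guarantee Without Quantization}\label{app:plain}

\begin{plainagain}
For chordal $G$ and $m\ge\log\chi+\log\log n+2$, Algorithm \ref{alg:greedy} with $w$ in place of $q$ returns a proper coloring $c:V\to\{0,1\}^m$ with $\cost(c)\le2\,\OPT$.
\end{plainagain}

\begin{proof}
By Lemma \ref{lem:cost} with $u=w$, it suffices to show that the classes $S_0,\dots,S_T$ number at most $2^{m-1}$. This is the First-Fit bound of \cite{Irani,Smorodinsky}, which we rederive to obtain the constant.

Every nonempty chordal graph has a vertex whose neighbors form a clique \cite{Dirac}, and such a vertex has degree at most $\chi-1$. Deleting these vertices one at a time shows that an induced subgraph of $G$ on $k$ vertices has at most $(\chi-1)k$ edges.

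Set $G_0=G$, let $n_t$ be the number of vertices of $G_t$, and let $\Phi_t=\sum_{s\ge t}n_s$. The weights are positive, so $S_s$ is a maximal independent set of $G_s$, and every vertex of $G_{s+1}$ has a neighbor in $S_s$. Counting these edges over all $s\ge t$ gives $\Phi_{t+1}\le|E(G_t)|\le(\chi-1)n_t$. Thus $\Phi_t\le\chi n_t$, and $\Phi_{t+1}=\Phi_t-n_t\le e^{-1/\chi}\Phi_t$. As $\Phi_0\le\chi n\le n^2$ and $\Phi_T\ge1$, we get
\[
T+1\le2\chi\ln n+1\le2\chi\log n\le2^{m-1},
\]
where the middle step uses $n\ge\chi\ge2$.
\end{proof}

\end{document}
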